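# Clustering and the Limits of Localization in Seeded PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gleich, Kloster, and Nassar bounded the number of entries needed to approximate seeded PageRank to 1-norm accuracy $\varepsilon$ on graphs with a rank-skewed degree sequence. Their experiments suggested that local clustering gives further localization. We determine how much it gives in the worst case. Fix the PageRank parameter $\alpha$ and a constant $c\in(0,1)$. Consider undirected rank-skewed graphs with minimum degree $\delta$ in which every node of degree $\delta$ has local clustering coefficient at least $c$. Counting walks bounds the exponent of $1/\varepsilon$ by $\log\delta/\log(1/\alpha)$. We show that, as $\delta$ grows, the true worst-case exponent is $\log\delta/\log(1/\beta)+O(1)$ for an explicit $\beta=\beta(\alpha,c)<\alpha$. The Gauss–Southwell method attains this exponent from every seed, and trees of cliques show that it cannot be improved. If the clustered low-degree nodes may have any degree up to $\delta$, the gain vanishes to leading order for the worst seed, for every $c<1$. It survives for most seeds drawn in proportion to degree.

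## 1 Introduction

Seeded PageRank [15] records where a short random walk ends. The walk starts at a seed node $s$. At each step it moves to a uniformly random neighbor with probability $\alpha$, and otherwise it stops. If $P$ is the column-stochastic transition matrix of the graph, the distribution $x$ of the final node solves
$$(I-\alpha P)x=(1-\alpha)e_s .$$
On a connected graph every entry of $x$ is positive, but most of the mass often lies on a small set. We measure this localization by $N_\varepsilon(s)$, the fewest non-zeros in a vector $y$ with $\|x-y\|_1\le\varepsilon$.

Gleich, Kloster, and Nassar [5] offer two explanations for localization. The first is a theorem about degrees. Suppose an undirected graph has maximum degree $d$ and minimum degree $\delta\ge2$, and its $i$th largest degree is at most $\max\{di^{-p},\delta\}$. Then
$$N_\varepsilon(s)\le 1+d+\tfrac{1}{\delta-1}\,C_p\,(\alpha^2/\varepsilon)^{(\delta-1)/(1-\alpha)},\qquad C_p=d\Big(1+\int_1^{d^{1/p}}t^{-p}\,dt\Big).\tag{1}$$
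For fixed $p$, we have $C_p=d^{\max\{1,1/p\}+o(1)}$.

The second explanation is empirical. An Amazon co-purchasing network is far more localized than a random graph with nearly the same degrees. The authors attribute the difference to triangles and leave a precise account open.

Our goal is to find how far a clustering hypothesis can improve (1). Suppose every node of degree $\delta$ has local clustering coefficient at least $c$. Put $a=\sqrt c$ and $b=1-a$, and define
$$\beta=\frac{\alpha}{2}\left(b+\sqrt{b^2+\frac{4ab}{1-\alpha a}}\right),\qquad \kappa=\frac{\log\delta}{\log(1/\beta)},\qquad \kappa_0=\frac{\log\delta}{\log(1/\alpha)}.\tag{2}$$
In simplified form, our main result says that every seed satisfies
$$N_\varepsilon(s)\le C_p\,(C/\varepsilon)^{\kappa+C},$$
where $C$ depends only on $\alpha$ and $c$. For large $\delta$, one family of examples matches both the exponent $\kappa$, up to an additive constant, and the power of $d$ in $C_p$, up to an arbitrarily small loss.

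### 1.1 Differences from the degree-based bound

The exponent in (1) can be lowered to $\kappa_0$ just by counting walks (Proposition 2), so $\kappa_0$ is the right baseline. The contribution of clustering is to replace $\alpha$ by $\beta$. For $\alpha=0.85$ and $c=0.5$ we get $\beta\approx0.749$ and $\kappa/\kappa_0\approx0.56$. For $c=0.02$ the ratio is about $0.98$.

We assume nothing about clustering at high-degree nodes. We also do not assume that the triangles are organized into communities.

### 1.2 Summary of results

First, we construct clustered graphs on which seeded PageRank needs many entries (Theorem 3). In the extremal graph, each low-degree node spends about a $\sqrt c$ fraction of its edges on one clique, and its other edges are locally tree-like.

Second, we prove that no other arrangement of triangles is worse, up to an additive constant in the exponent (Theorem 4). The key step is an inequality about two consecutive steps of the walk.

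Third, we let the low-degree nodes have any degree up to $\delta$, a relaxation that [5] also permits. Then even clustering $0.99$ at all of these nodes leaves the worst-case exponent at $(1-o(1))\kappa_0$ as $\delta$ grows. The exponent $\kappa+O(1)$ remains correct for most seeds, weighted by degree (Theorem 5).

## 2 Related work

The closest results are those of [5], its conference version [14], and the analysis of the matrix exponential in [4]. All three use only the degree sequence. Decay bounds for functions of sparse matrices [2] use distances and degrees, and our baseline Proposition 2 is an elementary bound of that type.

Andersen, Chung, and Lang [1] give sparse approximations on every undirected graph in a degree-normalized infinity norm. See [12] for recent, nearly optimal algorithms in that setting. That guarantee does not control the 1-norm error.

Triangles are known to force some community structure. Gleich and Seshadhri [6] show that a large global clustering coefficient and heavy-tailed degrees yield a vertex neighborhood of small conductance, and Yin et al. [17] study higher-order versions. Gupta, Roughgarden, and Seshadhri [7] decompose triangle-dense graphs into dense clusters. Jost and Liu [9] bound Ollivier curvature using the triangles on an edge. These results do not determine how $N_\varepsilon$ grows as $\varepsilon\to0$. Vial and Subramanian [16] study clustering in a different sense, namely the proximity of several sources or targets to one another.

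Some of our tools have clear precedents. Dense blocks joined by tree-like edges appear in the BTER model [11]. Lemma 8 is a pathwise relative of the concavity of random-walk entropy [10]. Lemma 10 combines Kraft's inequality with time reversal, in the spirit of [13].

## 3 Our class of clustered graphs

All graphs are finite, simple, and undirected, with no isolated nodes. We write $d_v$ for the degree of $v$, $\mathcal N(S)$ for the set of neighbors of nodes in $S$, and $\operatorname{vol}(S)=\sum_{v\in S}d_v$. The local clustering coefficient of $v$ is the fraction of its $\binom{d_v}{2}$ pairs of neighbors that are adjacent.

**Definition 1.** Let $\delta\ge2$ be an integer and let $p>0$.

- A graph is *weakly $(d,\delta,p)$-rank-skewed* if its maximum degree is $d$ and its $i$th largest degree is at most $\max\{di^{-p},\delta\}$ for all $i$.
- It is *$(d,\delta,p)$-rank-skewed*, as in [5], if its minimum degree is also equal to $\delta$.
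- Nodes of degree greater than $\delta$ are *hubs*. The graph is *$c$-clustered* if every non-hub of degree at least 2 has local clustering coefficient at least $c$.

For a statement about every seed, a global clustering coefficient would be of no use. Adding disjoint cliques on $\delta+1$ nodes drives that coefficient to 1 and changes no existing PageRank vector.

**Conventions.** We fix $\alpha,c\in(0,1)$ and take $\varepsilon\in(0,1)$. The symbols $C$ and $\delta_0$ denote constants depending only on $\alpha$ and $c$, and their values may change between occurrences. Logarithms are natural. Equation (2) says that $\beta$ is the positive root of
$$\beta^2=\alpha b\beta+\frac{\alpha^2ab}{1-\alpha a}.\tag{3}$$
Since $b<1-\alpha a$, we have $\beta<\alpha$.

Let $X_0=s,X_1,\dots$ be the simple random walk, and let $\tau$ be independent of it with $\Pr[\tau\ge t]=\alpha^t$. Then $x(v)=\Pr[X_\tau=v]$, and $N_\varepsilon(s)$ is the least size of a set with mass at least $1-\varepsilon$. In particular,
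$$\Pr[x(X_\tau)<\xi]\le\varepsilon\quad\Longrightarrow\quad N_\varepsilon(s)\le1/\xi.\tag{4}$$

Let $H$ be the set of hubs, and put $W_0=H\cup\mathcal N(H)$ and $W=W_0\cup\{s\}$. Every hub has rank less than $d^{1/p}$, so $\operatorname{vol}(H)\le C_p$, as in [5]. Hence
$$|W|\le3C_p,\qquad \operatorname{vol}(W_0)\le2\delta C_p,\qquad \operatorname{vol}(W)\le3\delta C_p .$$

**Proposition 2.** In a weakly $(d,\delta,p)$-rank-skewed graph, every seed has $N_\varepsilon(s)\le6C_p\,\varepsilon^{-\kappa_0}$.

*Proof.* With probability at least $1-\varepsilon$ we have $\tau\le T:=\log(1/\varepsilon)/\log(1/\alpha)$. After its last visit to $W$, the walk takes steps only from non-hubs. It therefore ends in a fixed set of at most $|W|\sum_{i\le T}\delta^i\le6C_p\delta^T$ nodes. ∎

## 4 Negative results for clustered graphs

The following theorem limits any improvement of (1) that rests on local clustering coefficients.

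**Theorem 3.** Let $p>0$, and let $q=1$ or $1<q<1/p$. There is a constant $C'=C'(\alpha,c,p,q)$ with the following property. For every $\delta\ge\delta_0$, every even $d\ge d_0(\delta,p,q)$, and every $\varepsilon\le1/C'$, there are connected $c$-clustered graphs of each of these kinds.

(a) A $(d,\delta,p)$-rank-skewed graph with a seed satisfying
$$N_\varepsilon(s)\ge d^{\,q}\Big(\frac1{C'\varepsilon}\Big)^{\kappa-C}.$$

(b) A weakly $(d,\delta,p)$-rank-skewed graph with a seed satisfying
$$N_\varepsilon(s)\ge d^{\,q}\Big(\frac1{C'\varepsilon}\Big)^{\kappa_0-C(\log\log\delta)^2}.$$

(c) A $\delta$-regular graph in which every seed satisfies $N_\varepsilon(s)\ge(1/(C'\varepsilon))^{\kappa-C}$.

**Summary of the constructions.** The proofs are in the appendix. In (a) and (c), each non-hub lies in one clique of size about $a\delta$. The first step into a clique multiplies the number of possible positions by $\Theta(\delta)$, but further steps inside it do not. Equation (3) gives the rate at which the walk survives per productive step.

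In (b), a node's children include a clique much larger than the clique containing the node itself. The walk therefore almost never takes two consecutive steps in one clique. Degrees grow along such a path, so we add edges that reset them before they reach $\delta$.

**Table 1.** The worst-case exponent of $1/\varepsilon$ on $c$-clustered graphs, for fixed $\alpha,c$ and large $\delta$.

| Degrees of non-hubs | Seeds | Exponent | Upper bound | Lower bound |
|---|---|---|---|---|
| exactly $\delta$ | all | $\kappa+O(1)$ | Theorem 4 | Theorem 3(a) |
| at most $\delta$ | all | $\kappa_0-O((\log\log\delta)^2)$ | Proposition 2 | Theorem 3(b) |
| at most $\delta$ | all but a fixed fraction, by degree | $\kappa+O(1)$ | Theorem 5 | Theorem 3(c) |

## 5 Localization in clustered graphs

We now show that the trees of cliques are extremal.

**Theorem 4.** In a $c$-clustered, $(d,\delta,p)$-rank-skewed graph, every seed satisfies
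$$N_\varepsilon(s)\le C_p\,(C/\varepsilon)^{\kappa+C}.$$
The Gauss–Southwell method, started from zero, reaches 1-norm error $\varepsilon$ within this many steps.

By Theorem 3(b), this fails for weakly rank-skewed graphs. The bad seeds, however, have small volume.

**Theorem 5.** Let $G$ be $c$-clustered and weakly $(d,\delta,p)$-rank-skewed, and let $\gamma\in(0,1)$. Draw $s$ with probability $d_s/\operatorname{vol}(G)$. With probability at least $1-\gamma$,
$$N_\varepsilon(s)\le\frac{C\delta\, C_p}{\varepsilon\gamma}+\Big(\frac{C}{\varepsilon\gamma}\Big)^{\kappa+C}.$$

### 5.1 Choosing the parameters

Both proofs charge the walk a multiplicative cost between $1$ and $z=\delta^\sigma$ at each step. For $z\ge1$ put
$$A=a+bz,\qquad B=abz(z-1),\qquad \lambda=\tfrac12\big(A+\sqrt{A^2+4B}\big).$$
Thus $\lambda^2=A\lambda+B$. We have $A\le\lambda\le z$, because $z^2-Az-B=cz(z-1)\ge0$. By (3), both $\alpha A+\alpha^2B$ and $\alpha\lambda$ equal 1 at $z=1/\beta$.

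**Lemma 6.** Fix a constant $C_1=C_1(\alpha,c)$. For $\delta\ge\delta_0$ there is $\sigma\in[1/\delta,1/4]$ such that $z=\delta^\sigma$ lies in $[1/\alpha,1/\beta]$ and
$$1/\sigma\le\kappa+C,\qquad \alpha A+\alpha^2B\le1-C_1\sigma,\qquad \alpha\lambda\le1-C_1\sigma.$$

*Proof.* Both $\alpha A+\alpha^2B$ and $\alpha\lambda$ have derivative at least $\alpha b/2$ in $z$. Take $z=1/\beta-C_2/\log\delta$ with $C_2=2C_1\log(1/\beta)/(\alpha b)$, and $\sigma=\log z/\log\delta$. The last two inequalities follow from $\sigma\le\log(1/\beta)/\log\delta$. The other claims follow for large $\delta$ from $\log z=\log(1/\beta)-O(1/\log\delta)$. ∎

### 5.2 Using the clustering

Assume the hypotheses of Theorem 4. We work in the component of $s$, where $x>0$. The PageRank equation gives, at every node $y$,
$$x(y)\ge\alpha\sum_{w\sim y}x(w)/d_w.\tag{5}$$
Define the cost of a step from $v$ to $w$, and the mean cost at $v$, by
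$$k(v,w)=\min\Big\{z,\ \max\Big\{1,\Big(\frac{\alpha x(v)}{x(w)}\Big)^{\sigma}\Big\}\Big\},\qquad \bar k(v)=\frac1{d_v}\sum_{w\sim v}k(v,w).$$
If $d_v=\delta$, then (5) shows that the truncation at $z$ has no effect. In that case
$$x(w)\ge\alpha\,x(v)\,k(v,w)^{-1/\sigma}.\tag{6}$$

The mean cost of one step can be as large as $z$. Clustering limits the cost of two consecutive steps.

**Lemma 7.** If $0<\sigma\le1$ and $v\notin W$, then
$$\frac1\delta\sum_{w\sim v}k(v,w)\,\bar k(w)\le A\,\bar k(v)+B',\qquad B':=B+z^2\Big(\frac1\delta+\frac\sigma\alpha\Big).$$

*Proof.* The node $v$ and all its neighbors have degree $\delta$. Let $w,y$ be independent uniform neighbors of $v$. Let $L(w,y)$ indicate that they are adjacent, and write $\ell(w)=\mathbb E_yL(w,y)$ and $k(w)=k(v,w)$. The clustering hypothesis and (5) give, respectively,
$$\Delta:=\mathbb E\ell-c+1/\delta\ge0,\qquad \mathbb E\big[L(w,y)\,x(w)/x(y)\big]\le1/\alpha.\tag{7}$$

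*Steps that close a triangle are cheap.* Since $t^\sigma\le1+\sigma t$, we have $k(w,y)\le1+\sigma\alpha x(w)/x(y)$. A fraction $\ell(w)$ of the edges at $w$ end in $\mathcal N(v)$, and the others cost at most $z$. By (7),
$$\mathbb E[k\bar k]\le\mathbb E\big[k\,(z-(z-1)\ell)\big]+z\sigma=A\bar k(v)+(z-1)\,\mathbb E[k(a-\ell)]+z\sigma.\tag{8}$$

*Level sets of the cost cut few triangles.* For $t\in[1,z]$ let $M_t=\{w:k(w)\le t\}$, and put
$$\partial_t=\mathbb E\big[L(w,y)\,\mathbf 1\{w\in M_t,\ y\notin M_t\}\big].$$
As a function of $\log x(w)$, the cost $k(w)$ is nonincreasing and $z\sigma$-Lipschitz. Hence $(k(y)-k(w))_+\le z\sigma\,x(w)/x(y)$, and (7) gives
$$\int_1^z\partial_t\,dt=\mathbb E\big[L(w,y)(k(y)-k(w))_+\big]\le z\sigma/\alpha.$$

*The threshold $\sqrt c$.* We claim that
$$\mathbb E[(\ell-a)\mathbf 1_{M_t}]\le\Delta+\partial_t.$$
Let $m=|M_t|/\delta$. If $m\le a$, then $\mathbb E[\ell\mathbf 1_{M_t}]\le m^2+\partial_t\le am+\partial_t$. If $m>a$, the left side of the claim is at most $\mathbb E\ell-a^2\le\Delta$. The claim holds in both cases.

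Now $k=z-\int_1^z\mathbf 1_{M_t}\,dt$ and $a-\mathbb E\ell=ab+1/\delta-\Delta$. Therefore
$$\mathbb E[k(a-\ell)]\le z\Big(ab+\frac1\delta-\Delta\Big)+(z-1)\Delta+\frac{z\sigma}\alpha\le z\Big(ab+\frac1\delta+\frac\sigma\alpha\Big).$$
Substituting this in (8) proves the lemma. ∎

### 5.3 Deriving the bound

We prove Theorem 4. For $\delta<\delta_0$ the bound on $N_\varepsilon$ follows from Proposition 2. Otherwise choose $\sigma$ by Lemma 6. Since $B'-B\le2\sigma/(\alpha\beta^2)$, a suitable $C_1$ gives $\alpha A+\alpha^2B'\le1$.

Put $\psi(v)=\bar k(v)+\alpha B'$, so that $1\le\psi\le2/\beta$. For $v\notin W$, Lemma 7 gives
$$\frac\alpha\delta\sum_{w\sim v}k(v,w)\psi(w)\le(\alpha A+\alpha^2B')\,\bar k(v)+\alpha B'\le\psi(v).$$
Keep $x$, $k$, and $W$ fixed, and start the walk at any node of the component. Then
$$Y_t=\mathbf 1\{\tau\ge t;\ X_0,\dots,X_{t-1}\notin W\}\ \psi(X_t)\prod_{i<t}k(X_i,X_{i+1})$$
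is a nonnegative supermartingale. The maximal inequality gives
$$\Pr[\sup_tY_t\ge u]\le\frac{2}{\beta u}\qquad(u>0).\tag{9}$$

Return to the walk from $s$. Let $W^+=W\cup\mathcal N(W)$, which has at most $6\delta C_p$ nodes. Put $\eta=\varepsilon/3$ and $u=2/(\beta(1-\alpha)\eta)$. Each of the following events has probability at most $\eta$.

1. $\alpha^\tau<\eta$.
2. By time $\tau$, the walk visits a node $v\in W^+$ with $x(v)<(1-\alpha)\eta/|W^+|$. The bound holds because the expected number of visits to $v$ is $x(v)/(1-\alpha)$.
3. For some $j\le\tau$, the nodes $X_j,\dots,X_{\tau-1}$ avoid $W$ and $\prod_{i=j}^{\tau-1}k(X_i,X_{i+1})\ge u$. By the Markov property and (9), this has probability at most $\sum_j2\alpha^j/(\beta u)=\eta$.

Suppose none of them occurs, and let $j\le\tau$ be the last time with $X_j\in W^+$. Every step from $W$ lands in $W^+$, so $X_j,\dots,X_{\tau-1}$ avoid $W$. Applying (6) along this final segment gives
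$$x(X_\tau)\ge x(X_j)\,\alpha^\tau u^{-1/\sigma}\ge\frac{(1-\alpha)\eta^2}{6\delta C_p}\,u^{-1/\sigma}.$$
Since $1/\sigma\le\kappa+C$ and $\delta=\beta^{-\kappa}$, the bound on $N_\varepsilon$ follows from (4).

**The Gauss–Southwell iteration.** The method keeps an iterate $\hat x$ and the residual $r=(1-\alpha)e_s-(I-\alpha P)\hat x$. A step finds a largest entry $r_j$, adds it to $\hat x_j$, and replaces $r$ by $r-r_je_j+\alpha r_jPe_j$. Both vectors stay nonnegative. From $x-\hat x=(I-\alpha P)^{-1}r$ we get $r\le x$, $\hat x\le x$, and $\|x-\hat x\|_1=\|r\|_1/(1-\alpha)$.

Let $\varepsilon'=(1-\alpha)\varepsilon/2$. While the error exceeds $\varepsilon$, we have $\|r\|_1>2\varepsilon'$. At most $\varepsilon'$ of this mass lies outside the $N_{\varepsilon'}(s)$ largest coordinates of $x$. So each step adds at least $\varepsilon'/N_{\varepsilon'}(s)$ to $\|\hat x\|_1\le1$, and there are at most $N_{\varepsilon'}(s)/\varepsilon'$ steps. Enlarging $C$ completes the proof of Theorem 4. ∎

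### 5.4 The case of unequal degrees

Lemma 7 used the equality of neighboring degrees. For Theorem 5 we use a different cost, which does not depend on the seed. Define
$$\rho(u,w)=\sum_{y\sim u,\ y\sim w}\frac1{d_y},\qquad \rho_i=\rho(X_{i-1},X_{i+1}).$$
Write $p_t(u,w)$ for the $t$-step transition probability. Then $p_2(u,w)=\rho(u,w)/d_u$.

**Lemma 8.** For every graph, every seed $s$, and every $t\ge0$,
$$\mathbb E\left[\frac{\prod_{i=1}^{t-1}\rho_i}{d_s\,p_t(s,X_t)}\right]\le1.$$

*Proof.* The case $t=0$ is immediate. For $t\ge1$, multiply the probability of a walk $s=v_0,\dots,v_t$ by $d_s^{-1}\prod_i\rho(v_{i-1},v_{i+1})$. The result is
$$p_1(v_0,v_1)\,p_1(v_{t-1},v_t)\prod_{i=1}^{t-1}p_2(v_{i-1},v_{i+1}).$$
These factors form two chains from $v_0$ to $v_t$, each of total length $t$. One chain uses the even interior indices and the other uses the odd ones. Summing over all choices of interior nodes, whether or not they form a walk, gives $p_t(s,v_t)^2$. The expectation is therefore at most $\sum_vp_t(s,v)=1$. ∎

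Call a pair $(u,w)$ *closed* if $u=w$ or $u\sim w$, and *open* otherwise. For neighbors $u,w$ of $v$, define the symmetric matrix
$$K_v(u,w)=\begin{cases}1&(u,w)\text{ closed},\\ \max\{1,\rho(u,w)^{-\sigma}\}&(u,w)\text{ open}.\end{cases}$$
Let $\lambda_v$ be the largest eigenvalue of $K_v/d_v$.

**Lemma 9.** Assume the hypotheses of Theorem 5. If $\sigma\le1/4$, $z=\delta^\sigma\in[1/\alpha,1/\beta]$, and $v\notin W_0$, then $\lambda_v\le\lambda+C\sigma$.

*Proof.* Let $u,w,y$ be independent uniform neighbors of $v$. For a symmetric nonnegative matrix $F$, let $\|F\|$ be the maximum of $\mathbb E[f(u)F(u,w)f(w)]$ over $f\ge0$ with $\mathbb Ef^2=1$. This is the largest eigenvalue of $F/d_v$, and it is monotone and convex in $F$. All powers below are entrywise.

Let $L$ indicate closed pairs, so $\mathbb EL\ge c$. Put $\ell(u)=\mathbb E_yL(u,y)$ and $\Gamma(u,w)=\mathbb E_y[L(u,y)L(y,w)]$.

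*Step 1.* The Frobenius bound gives
$$\|z^{(1-L)/2}\|^2\le c+(1-c)z\le(a+bz)^2\le\lambda^2.\tag{10}$$

*Step 2.* For $0<\theta\le1$ let $F_\theta=\mathbf 1\{\Gamma<\theta\}$. We show that
$$\|z^{F_\theta}\|\le\lambda+C\sqrt\theta.\tag{11}$$
Put $\tilde\ell=\ell+\sqrt\theta$. Since $\Gamma(u,w)\le\sqrt{\ell(u)\ell(w)}$, we have
$$1-F_\theta(u,w)\ge\frac{\Gamma(u,w)}{\sqrt{\tilde\ell(u)\tilde\ell(w)}}-\sqrt\theta.$$
For $f$ as above, the Cauchy–Schwarz inequality in $y$ gives
$$\mathbb E\,\frac{f(u)\Gamma(u,w)f(w)}{\sqrt{\tilde\ell(u)\tilde\ell(w)}}=\mathbb E_y\Big(\mathbb E_u\frac{L(u,y)f(u)}{\sqrt{\tilde\ell(u)}}\Big)^2\ge(\mathbb E[fg])^2,\qquad g(u):=\frac{\mathbb E_y\big[L(u,y)\sqrt{\tilde\ell(y)}\big]}{\sqrt{\tilde\ell(u)\,\mathbb E\tilde\ell}}.$$
By Cauchy–Schwarz again, $0\le g\le1$. The symmetry of $L$ and the inequality $t+1/t\ge2$ give
$$\mathbb Eg\ge\frac{\mathbb E\ell}{\sqrt{\mathbb E\ell+\sqrt\theta}}\ge a-\frac{\sqrt\theta}{2a}.$$
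If $\mathbb Eg>a$, scale $g$ down to mean $a$. If $\mathbb Eg<a$, replace $g$ by $g+t(1-g)$ with $t\le C\sqrt\theta$ chosen to make the mean $a$. This raises $(\mathbb E[fg])^2$ by at most $2t$. In either case we obtain $0\le g\le1$ with $\mathbb Eg=a$ and
$$\mathbb E[f(u)z^{F_\theta(u,w)}f(w)]\le z(\mathbb Ef)^2-(z-1)(\mathbb E[fg])^2+C\sqrt\theta.$$

Let $m=\mathbb Eg^2\in[a^2,a]$. The non-zero eigenvalues of the quadratic form $z(\mathbb Ef)^2-(z-1)(\mathbb E[fg])^2$ are roots of
$$\chi_m(t)=t^2-zt+z(z-1)a^2-(z-1)m(z-t).$$
We have $\chi_a(t)=t^2-At-B$ and $\lambda\le z$, so $\chi_m(\lambda)\ge\chi_a(\lambda)=0$. Also $\chi_m(0)\le0$. Both roots are therefore at most $\lambda$, which proves (11).

*Step 3.* Write $d_v=\delta^\phi$ with $0\le\phi\le1$. For an open pair, the common neighbor $v$ gives $\rho\ge1/d_v$. The common neighbors inside $\mathcal N(v)$ have degree at most $\delta$, so they give $\rho\ge d_v\Gamma/\delta$. Hence, on open pairs,
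$$K_v\le\min\{z^\phi,\ z^{1-\phi}\Gamma^{-\sigma}\}.$$
If $\phi\le1/2$, then $K_v\le z^{(1-L)/2}$ and (10) finishes the proof.

Otherwise let $Z=z^{2\phi-1}$, let $t$ be uniform on $[1,Z]$, and put $\theta=t^{-1/\sigma}$. Then $\mathbb E_tZ^{F_\theta}=\min\{Z,\Gamma^{-\sigma}\}$. The weighted arithmetic–geometric mean inequality gives, on all pairs,
$$K_v\le z^{(1-\phi)(1-L)}\,\mathbb E_tZ^{F_\theta}\le(2-2\phi)\,z^{(1-L)/2}+(2\phi-1)\,\mathbb E_tz^{F_\theta}.$$
By (10) and (11),
$$\lambda_v\le\lambda+C\,\frac{2\phi-1}{Z-1}\int_1^\infty t^{-1/(2\sigma)}dt.$$
The integral is at most $4\sigma$, and $Z-1\ge(2\phi-1)\log(1/\alpha)$. ∎

The next lemma turns these eigenvalue bounds into a tail bound. It needs a random seed.

**Lemma 10.** Suppose $\alpha\lambda_v\le1$ for all $v\notin W_0$, and draw $X_0$ in proportion to degree. For $\Lambda>1$,
$$\Pr\Big[X_0,\dots,X_\tau\notin W_0\ \text{ and }\ \prod_{i=1}^{\tau-1}K_{X_i}(X_{i-1},X_{i+1})\ge\Lambda\Big]\le\frac1{(1-\alpha)\Lambda}.$$

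*Proof.* Call a walk $\pi=(v_0,\dots,v_t)$ *heavy* if it avoids $W_0$ and $\prod_{i=1}^{t-1}K_{v_i}(v_{i-1},v_{i+1})\ge\Lambda$. Let $\mathcal F$ be the set of heavy walks with no heavy proper contiguous subwalk. This set is closed under the reversal $\pi\mapsto\pi^*$, and no member is a prefix of another.

Let $f_v>0$ be the Perron vector of $K_v$. Consider the chain that starts at a uniform directed edge and moves from $(u,v)$ to $(v,w)$ with probability
$$\frac{K_v(u,w)f_v(w)}{d_v\lambda_vf_v(u)}.$$
Let $Q(\pi)$ be the probability that this chain begins with $\pi$. Then $\sum_{\pi\in\mathcal F}Q(\pi)\le1$.

The stationary simple walk begins with $\pi$ with probability $S(\pi)=\operatorname{vol}(G)^{-1}\prod_{i=1}^{t-1}d_{v_i}^{-1}$. The Perron vectors cancel in $Q(\pi)Q(\pi^*)$, so for $\pi\in\mathcal F$ of length $t$,
$$\Lambda\,\alpha^{t}S(\pi)\le\sqrt{Q(\pi)Q(\pi^*)}.$$
By Cauchy–Schwarz, the right side sums to at most 1 over $\mathcal F$.

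On the event in the lemma, the walk traverses some $\pi\in\mathcal F$ between times $j$ and $j+t\le\tau$. For given $j$ and $\pi$, this has probability $\alpha^{j+t}S(\pi)$. Summing over $j$ and $\pi$ gives the result. ∎

**Proof of Theorem 5.** Put $\eta=\varepsilon\gamma/5$ and $T=\log(1/\eta)/\log(1/\alpha)$. If $\operatorname{vol}(G)\le2\delta C_p/((1-\alpha)\eta)$, the number of nodes already satisfies the bound. Otherwise, by stationarity, the walk visits $W_0$ by time $\tau$ with probability at most $\eta$. Also $\Pr[\tau>T]\le\eta$.

Outside these two events, $X_\tau$ lies in a set of at most $2\delta^T$ nodes determined by $s$. For $\delta<\delta_0$, Markov's inequality over $s$ now proves the theorem.

For $\delta\ge\delta_0$, Lemmas 6 and 9 give $\sigma$ with $1/\sigma\le\kappa+C$ and $\alpha\lambda_v\le1$ outside $W_0$. Let $U_i=\max\{1,1/\rho_i\}$ if $(X_{i-1},X_{i+1})$ is closed, and $U_i=1$ otherwise. Then
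$$1/\rho_i\le U_i\,K_{X_i}(X_{i-1},X_{i+1})^{1/\sigma}.$$
Given the walk up to $X_{i-1}=u$, the identity $p_2(u,w)=\rho(u,w)/d_u$ shows that $U_i$ has mean at most $1+(d_u+1)/d_u\le3$. Apply this separately to the even and the odd indices. Cauchy–Schwarz then gives $\mathbb E\prod_{1\le i<T}U_i^{1/2}\le3^{T/2}$.

This estimate, Lemma 8, and Lemma 10 show that each of the following inequalities fails with probability at most $\eta$, jointly with the walk avoiding $W_0$:
$$\prod_{1\le i<T}U_i\le\frac{3^T}{\eta^2},\qquad p_\tau(s,X_\tau)\ge\frac\eta{d_s}\prod_{i=1}^{\tau-1}\rho_i,\qquad \prod_{i=1}^{\tau-1}K_{X_i}(X_{i-1},X_{i+1})\le\frac1{(1-\alpha)\eta}.$$
With probability at least $1-5\eta$ over the seed and the walk, we therefore have $d_s\le\delta$ and
$$x(X_\tau)\ge(1-\alpha)\alpha^\tau p_\tau(s,X_\tau)\ge\xi:=\frac{(1-\alpha)\eta^4}{3^T\delta}\big((1-\alpha)\eta\big)^{1/\sigma}.$$
By Markov's inequality, with probability at least $1-\gamma$ the seed has conditional failure probability at most $\varepsilon$. For such a seed, (4) gives $N_\varepsilon(s)\le1/\xi\le(C/(\varepsilon\gamma))^{\kappa+C}$. ∎

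## 6 Discussion and future work

On the graphs of [5], local clustering at the low-degree nodes does improve worst-case localization. To leading order in $\delta$, its effect on the exponent is to lower $\alpha$ to $\beta$. This conclusion depends on the regularity of those nodes. In Theorem 3(b) their degrees all lie between $\delta^{1-o(1)}$ and $\delta$, and that variation is enough to remove the leading-order gain for the worst seed.

Our exponents carry an additive constant that we have not optimized, so they do not identify the best exponent for a small value such as $\delta=4$. We also do not know whether the term $(\log\log\delta)^2$ in Theorem 3(b) is necessary. Finally, it would be useful to find the exponent when adjacent degrees differ by a bounded factor, a case that lies between the first two rows of Table 1.

## A Appendix: proof of Theorem 3

For (a) and (b) we build a tree of hubs and attach a clustered gadget at each leaf. Throughout, $\delta$ is sufficiently large.

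### A.1 The tree of hubs

If $q=1$, put $h=0$ and $m=2$. Otherwise choose an integer $h\ge1$ so large that $\mu=(q-1)/h$ satisfies $pq+\mu<1$, and put $m=\lceil d^\mu\rceil$.

The root is the seed $s$. For $1\le i\le h+1$, level $i$ is the cyclic group $\mathbb Z_{dm^{i-1}}$. The root is adjacent to all of level 1. Each later node is adjacent to its residue in the previous level. There are $M=dm^h\ge d^q$ leaves, and $M$ is even. Adding 1 on every level is an automorphism that permutes the leaves cyclically.

The internal nodes will be the hubs. The root has degree $d$. If $q>1$, there are at most $M\le2^hd^q$ internal nodes, and those other than the root have degree $m+1$. Since $\mu<1-pq$, we have $\delta<m+1\le dM^{-p}$ for large $d$. Thus the hubs satisfy the rank condition.

Identify each leaf with the root of a copy of one gadget, and measure depth from that root. Suppose there are $D>1$ and $\theta\in[\beta/2,1)$ such that, for each $R\ge0$, the gadget can be built with two properties.

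- **(P1)** Each node of depth $R$ has at least $MD^R$ images under automorphisms of the whole graph that fix $s$.
- **(P2)** A walk from a gadget root reaches depth $R$ by time $\tau$ with probability at least $\theta^R$.

Put $\omega=\frac12(1-\alpha)(\alpha/2)^{h+1}$ and $C'=(2/(\beta\omega))^2$. Given $\varepsilon\le1/C'$, take
$$R=\lfloor\log(\omega/\varepsilon)/\log(1/\theta)\rfloor.$$
The walk from $s$ reaches a gadget root by time $\tau$ with probability at least $(\alpha/2)^{h+1}$. By (P2) and the memorylessness of $\tau$, the nodes of depth $R$ carry mass at least $2\omega\theta^R\ge2\varepsilon$. By (P1), each carries at most $1/(MD^R)$. An $\varepsilon$-approximation must therefore retain at least $\varepsilon MD^R$ of them.

Let $E=\log D/\log(1/\theta)$. If $E\ge2$, then
$$N_\varepsilon(s)\ge\varepsilon MD^R\ge\varepsilon M(\theta\omega/\varepsilon)^E\ge M\,(C'\varepsilon)^{-(E-1)}.\tag{12}$$
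It remains to construct gadgets with large $E$.

### A.2 Trees of cliques: parts (a) and (c)

**The construction.** Let $r=\lceil a\delta\rceil+1$. The gadget has two kinds of nodes, *heads* and *members*, and its root is a head.

- A head has $r$ member children, which form a clique together with it. It also has $\delta-r-1$ head children.
- A member has $\delta-r$ head children.

Keep only the heads of depth at most $R$ and their members. A node of depth $R$ or $R+1$ now lacks $j$ edges, where $j\in\{\delta-r-1,\delta-r\}$. Join its $M$ copies by a $j$-regular circulant graph on $\mathbb Z_M$ that depends only on $j$. Such a graph exists because $M$ is even and $M>j$.

Every gadget node now has degree exactly $\delta$. Its clustering coefficient is at least $r(r-1)/(\delta(\delta-1))\ge c$.

We may permute children of the same kind, together with their descendants, simultaneously in all copies. We may also shift the copies cyclically. Hence (P1) holds with $D=\min\{r,\delta-r-1\}\ge\delta/C$.

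**Reaching depth $R$.** Put $\zeta=1-3/(b\delta)$, $\theta=\zeta\beta$, and $\nu=\alpha b/((1-\alpha a)\beta)$. Equation (3) reads $\beta=\alpha b+\alpha a\nu$. It implies $\alpha b(1/\nu-1)=\alpha a(\nu-\beta)$, which rules out $\nu>1$.

At any depth less than $R$, the walk survives and moves to a head child with probability at least $\alpha b\zeta$. With probability at least $\alpha a$, it survives and moves from a head to a member child, or from a member to another member of the same clique.

Let $u_j$ and $u_j'$ be the least probabilities of reaching depth $R$ by time $\tau$ from a head and from a member, respectively, of depth $R-j$. Then $u_0=u_0'=1$, and for $j\ge1$,
$$u_j\ge\alpha a\,u'_{j-1}+\alpha b\zeta\,u_{j-1},\qquad u_j'\ge\alpha a\,u_j'+\alpha b\zeta\,u_{j-1}.$$
Induction gives $u_j\ge\theta^j$ and $u_j'\ge\nu\theta^j$, so (P2) holds. Finally,
$$E\ge\frac{\log\delta-C}{\log(1/\beta)+C/\delta}\ge\kappa-C,$$
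and (12) proves part (a).

**A regular version.** Keep the same $R$, and choose an integer $R'$ with $\alpha^{R'}\le\varepsilon$. Finite regular graphs of every degree at least 2 and arbitrarily large girth exist [3]. Take a connected $(r+1)(\delta-r)$-regular graph of girth greater than $2R'+3$. Replace each node by a clique on $r+1$ nodes, and give each clique node $\delta-r$ of the original edges. The result is $\delta$-regular and $c$-clustered.

From any seed, the first $R'$ steps are those of a walk on the untruncated tree of cliques, with the seed acting as a head that has one extra head child. Consider
$$x'(v)=\Pr[X_\tau=v,\ \tau\le R']\le x(v).$$
By the symmetry of that tree, $x'(v)\le D^{-R}$ at depth $R$. The total mass of $x'$ there is at least $(1-\alpha)\theta^R-\varepsilon\ge2\varepsilon$. Thus (12) holds with $M=1$, which proves part (c).

### A.3 Growing cliques: part (b)

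**The construction.** Fix an integer $g\ge2$ with $(1-1/g)^2>c$. Put
$$\Lambda=\lceil\log\delta\rceil,\qquad J=\lceil g\log\Lambda\rceil,\qquad D=\Big\lfloor\frac{\delta}{2g\Lambda^J}\Big\rfloor.$$
Then $\log D\ge\log\delta-C(\log\log\delta)^2$, and in particular $D\ge\Lambda$.

Gadget nodes have types $0,\dots,J+1$, and the root has type 0. A node of type $i\le J$ has

- $(g-1)D\Lambda^i$ children of type $i+1$, which form a clique together with it, and
- $D\Lambda^i$ children of type 0.

Nodes of type $J+1$ have no children. At depth $R$ we omit the children of type 0, and nodes of depth $R+1$ have no children. Property (P1) holds as before.

A node of type $i\le J$ has at most $gD\Lambda^{i-1}$ neighbors other than its children. A node of type $J+1$ has degree $(g-1)D\Lambda^J$. So all gadget degrees lie between $D$ and $2gD\Lambda^J\le\delta$.

The neighborhood of a childless node is a clique. The neighborhood of any other node contains a clique of size at least $D$ that covers a fraction at least $(1-1/g)/(1+1/\Lambda)$ of it. Every local clustering coefficient in the gadget is therefore at least $(1-1/g)^2-o(1)\ge c$.

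**Reaching depth $R$.** From a node of type at most $J$ and depth less than $R$, the walk survives and moves to a child with probability at least $\alpha(1-1/\Lambda)$. A uniformly chosen child is a clique child with probability $1-1/g$, whatever the type. A descending path meets type $J+1$ only after $J+1$ consecutive clique choices.

Consider $R$ independent choices of this kind. A given window of length $J+1$ consists entirely of clique choices with probability at most $e^{-J/g}\le1/\Lambda$. Harris's inequality [8] states that decreasing events under a product measure are positively correlated. Hence no such window occurs with probability at least $(1-1/\Lambda)^R$.

Property (P2) thus holds with $\theta=\alpha(1-1/\Lambda)^2$, and
$$E\ge\frac{\log\delta-C(\log\log\delta)^2}{\log(1/\alpha)+C/\log\delta}\ge\kappa_0-C(\log\log\delta)^2.$$
Inequality (12) proves part (b). ∎
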